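\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Exact Settlement of Evidence Markets with a Fallible Judge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evidence market is resolved by evidence that its own traders supply. Its guarantees presume that invalid evidence is removed. However, the LLM or juror that does the removing makes mistakes, and a trader with enough at stake can profit from any bias that remains. We show that this bias can be eliminated. We assume that calls to the judge are independent and that each item has a fixed, unknown error probability of at most $1/3$. A resolution rule is \emph{$\eps$-stable} if the validity of one item changes each outcome probability by a factor of at most $1+\eps$. Once submissions have closed, every market with such a rule can be settled so that the distribution of the verdict and all expected payments are \emph{exactly} those of perfect verification. Given $N$ items and untrusted labels of which an unknown number $k$ are wrong, this takes
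\[
O\big(N\log(1+\eps(k+1))\big)
\]
judge calls in expectation. We prove a matching lower bound, for the worst stable rule, for all $N$, $\eps$ and $k$. A rule can be settled exactly if and only if its set of possible verdicts does not depend on which items are valid, and no nonconstant rule can be settled exactly with a bounded number of calls. Because labels affect only the cost of settlement, disputes over them can be left to risk-neutral traders with arbitrarily large positions.
\end{abstract}

\section{Introduction}

Many questions that one would like to put to a prediction market are never answered by an outside event. Which language model is best at a given task is one example. Hossain, Andrade, Zang and Chen~\cite{HAZC} propose \emph{evidence markets} for such questions. Traders submit beliefs together with evidence, such as test questions and their answers. The market then draws a winner from a softmax of the alternatives' scores on $K$ accepted items.

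This makes verification responsible for the outcome of every bet. A false answer key that is accepted earns its author an evidence reward, and it also moves the verdict in her favour. The incentive analysis of~\cite{HAZC} assumes that such items are filtered out. To do the filtering, the authors suggest an LLM judge with staked disputes, and they name verification as the most pressing problem that their work leaves open.

There are three difficulties. First, the judge errs, and a fabricator chooses how convincing her items are. Voting over repeated calls shrinks her influence but does not remove it. The developer of a model may value the verdict far above anything traded in the market, so the platform cannot tell how small is small enough. Second, careful judging is expensive, and a market may receive a great many items. Third, the people able to check an item can also hold positions. For this reason~\cite{HAZC} sets aside verification by peers.

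We show that all three difficulties can be met with a resource that the market already has, namely the randomness of its verdict. Every alternative wins with positive probability, and one item changes these probabilities only slightly. This leaves room to \emph{overcorrect} for the judge's mistakes. The correction can be arranged to cancel them exactly, even though the platform never learns which answers were wrong or how often the judge errs.

\paragraph{Our Contribution:} Section~\ref{sec:model} gives the model. Calls to the judge are independent, and each item has its own unknown error probability of at most $1/3$, fixed before settlement begins. The platform also has a label for each item, perhaps from a cheap LLM. Nothing is assumed about these labels.

Section~\ref{sec:verification} proves our main theorem. One procedure, which depends on the market only through $N$ and $\eps$, returns at most three guesses about which items are valid. The guesses carry weights that sum to one and may be negative. The weighted guess is unbiased for \emph{every} function of the true validity vector, and it is nonnegative on every $\eps$-stable function. Its expected cost is $O(N\log(1+\eps(k+1)))$ calls when $k$ labels are wrong.

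Section~\ref{sec:payoff} uses this to settle any market with a stable resolution rule and arbitrary payments. Each risk-neutral trader gets the expected utility that perfect verification would give her, whatever her position or outside interest. Take the softmax rule of~\cite{HAZC} at temperature $\tau\ge1/K$, with $N=O(K)$ submissions. The whole market is settled with $O(1/\tau)$ expected calls if the labels are right, and with $O(\log(1+1/\tau))$ calls per item however wrong they are.

Section~\ref{sec:limits} characterizes the rules that can be settled exactly. It also shows that our cost is optimal over stable rules, up to an absolute constant, for all $N$, $\eps$ and $k$. Section~\ref{sec:practical} treats disputers and jurors who are also traders, and Section~\ref{sec:discussion} discusses limitations.

\section{Related Work}\label{sec:related}

\paragraph{Resolution by interested parties:} Freeman, Lahaie and Pennock~\cite{FLP} resolve a market by the votes of arbiters who may hold shares. They use peer-prediction payments large enough to outweigh an arbiter's stake, which requires a bound on that stake. Chwe~\cite{Chwe} obtains truthful voting regardless of jurors' biases from non-monotone voting rules, when the signal distribution is known. Our guarantee needs neither a bound on stakes nor knowledge of the error rates. The self-resolving markets of Srinivasan, Karger and Chen~\cite{SKC} settle on a later report and do not verify evidence.

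\paragraph{Selective verification:} The closest earlier result is due to Fotakis, Tzamos and Zampetakis~\cite{FTZ}. For particular rules, including the exponential mechanism, they check a few randomly chosen reports and obtain an outcome distribution that ignores false reports exactly. Their verifier never errs, and their bounds on the number of checks are for truthful profiles. We keep their exact guarantee while allowing a fallible verifier and every stable rule, and we determine the cost for every number of wrong labels. The spot check that opens our procedure is in the spirit of theirs.

\paragraph{Computing with noise:} Feige, Raghavan, Peleg and Upfal~\cite{FRPU}, and more recently Gu, Li and Xu~\cite{GLX}, give tight bounds for computing Boolean functions from noisy queries with a prescribed probability of failure. Like that literature, we use Wald's sequential test~\cite{Wald} with unequal barriers. Our output distribution, however, must have no error at all.

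\paragraph{Exact simulation:} Dughmi, Hartline, Kleinberg and Niazadeh~\cite{DHKN} brought Bernoulli factories into mechanism design in order to turn approximate incentive guarantees into exact ones. Their exponential race samples from a softmax of unknown means, whereas our rules need not be functions of means. We use a factory of Holtz, Nazarov and Peres~\cite{HNP} as a black box. Our stopping rule adapts the consistent lower approximations of Nacu and Peres~\cite{NP} and the reverse-time martingales of {\L}atuszy\'nski et al.~\cite{LKPR}. Removing bias by a randomly truncated telescoping sum is standard~\cite{RG}, as is extrapolating away from a noisier copy of the data~\cite{CS}. Those two methods do not in general return nonnegative estimates, which a lottery requires. Finally, stability is pure differential privacy~\cite{DMNS} with parameter $\ln(1+\eps)$, and the softmax rule is the exponential mechanism~\cite{MT}.

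\section{Model}\label{sec:model}

\paragraph{Evidence and Markets:} Trading has closed, for instance at a deadline, with $N\ge1$ items submitted. A \emph{record} is a vector $y\in\{0,1\}^N$ that marks each item as valid or invalid. The true record $v$ is unknown to the platform. We write $|y|$ for the number of ones in $y$ and $\dist$ for Hamming distance. Records at distance one are \emph{neighbours}.

Given the history of trading, a market specifies what should happen under each record. Its \emph{resolution rule} $F(y)$ is a distribution over $n$ alternatives. Its \emph{payment rule} gives trader $t$ the amount $P_t(y,i)$ when the record is $y$ and the verdict is $i$.

\begin{definition}[Stability]
Let $\eps>0$. A function $g:\{0,1\}^N\to[0,\infty)$ is \emph{$\eps$-stable} if $g(y')\le(1+\eps)g(y)$ for all neighbours $y,y'$. A resolution rule is $\eps$-stable if each coordinate $F_i$ is.
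\end{definition}

Our running example is the rule of~\cite{HAZC}. Let $X_{ie}\in\{0,1\}$ indicate whether item $e$ supports alternative $i$. Let $S(y)$ be the first $K$ items that $y$ marks valid, or all such items if there are fewer. Then
\begin{equation}\label{eq:softmax}
F_i(y)\ \propto\ \exp\Big(\frac1{\tau K}\sum_{e\in S(y)}X_{ie}\Big).
\end{equation}
Changing one bit adds at most one item to $S(y)$ and removes at most one. Each sum therefore changes by at most $1$, so this rule is $\eps$-stable with $\eps=e^{2/(\tau K)}-1$.

\paragraph{The Judge and the Labels:} The platform has two sources of information about $v$.

\begin{definition}[Fallible Judge]\label{def:judge}
Each item $e$ has an acceptance probability $a_e$, with $a_e\ge2/3$ if $v_e=1$ and $a_e\le1/3$ if $v_e=0$. Each \emph{call} on $e$ returns ``accept'' with probability $a_e$, independently of everything else. The platform does not know the numbers $a_e$.
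\end{definition}

A call might draw a fresh model and prompt from a pool, or a random human juror. Within the stated ranges, an adversary may choose the $a_e$ with full knowledge of the market and of our procedure. Any error bound below $1/2$ can replace $1/3$, at the price of a majority vote of constant size.

The second source is a vector of \emph{labels} $\ell\in\{0,1\}^N$, which is free and arbitrary. The number of wrong labels, $k=\dist(\ell,v)$, is unknown to the platform.

\paragraph{Settlement Desiderata:} A settlement procedure calls the judge adaptively, halts almost surely, and outputs a verdict $\omega$ and payments $\hat P_t$. Its cost is the expected number of calls. We allow exact real arithmetic and exact sampling from known distributions.

\begin{definition}[Exact Settlement]\label{def:exact}
A procedure settles $F$ \emph{exactly} if, for every $v$, every $\ell$ and every judge as in Definition~\ref{def:judge},
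\[
\Pr[\omega=i]=F_i(v)\qquad\text{for all } i.
\]
It settles the market $(F,P)$ exactly if also $\Ex[\hat P_t\one\{\omega=i\}]=F_i(v)P_t(v,i)$ for all $t$ and $i$.
\end{definition}

A risk-neutral trader's utility is her payment plus an arbitrary function of the verdict. That function covers side bets and outside interests. Exact settlement preserves the expectation of every such utility.

\section{Verification with a Fallible Judge}\label{sec:verification}

No finite number of calls determines $v$ with certainty. We construct an object that can be used in its place.

\begin{definition}[Signed Record]
A \emph{signed record} is a real combination $\nu=\sum_y c_y\delta_y$ of point masses on records, with $\sum_yc_y=1$. We write $\nu(g)=\sum_yc_yg(y)$. It is \emph{$\eps$-safe} if $\nu(g)\ge0$ for every $\eps$-stable $g$. A random signed record is \emph{unbiased} if $\Ex[\nu(g)]=g(v)$ for every real function $g$ on records.
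\end{definition}

Suppose that $g$ changes by at most $L$ between neighbours. Then $g-\min g+L/\eps$ and $\max g+L/\eps-g$ are both $\eps$-stable. Every $\eps$-safe $\nu$ therefore satisfies
\begin{equation}\label{eq:range}
\min g-L/\eps\ \le\ \nu(g)\ \le\ \max g+L/\eps .
\end{equation}
In particular, the expectations of safe signed records always exist.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a procedure that, given any labels and any judge as in Definition~\ref{def:judge}, outputs an unbiased signed record. The output is always $\eps$-safe and is supported on at most three records. The expected number of calls is $O(N\log(1+\eps(k+1)))$, with an absolute implied constant.
\end{theorem}

The proof has three parts. We first make the judge's error rate known. We then prove a version of the theorem that examines every item. Finally, we show that when the labels are good, this examination is rarely needed.

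\subsection{Calibrating the Judge}

We use the following result~\cite[Theorem 8]{HNP}. Let $\alpha>0$ be a non-integer and let $f:[0,1]\to(0,1)$ belong to the H\"older class $C^\alpha[0,1]$. Then a coin of bias exactly $f(a)$ can be simulated from a coin of unknown bias $a$ and a fair coin. The probability of using more than $s$ tosses is $O(\max\{\sqrt{a(1-a)/s},1/s\}^\alpha)$, uniformly in $a\in[0,1]$.

\begin{lemma}\label{lem:calibrate}
With $O(1)$ expected calls on item $e$, the platform can produce a bit that equals $v_e$ with probability exactly $3/4$.
\end{lemma}
\begin{proof}
Take a smooth $f:[0,1]\to[1/4,3/4]$ that equals $1/4$ on $[0,1/3]$ and $3/4$ on $[2/3,1]$. With $\alpha=5/2$ the tail bound is $O(s^{-5/4})$, which is summable.
\end{proof}

For the rest of this section, a call means one such calibrated bit, made from fresh answers. This changes expected costs by a constant factor. We also replace every record $y$ by $y\oplus\ell$, which preserves stability. The labels become the record $0$, and the truth becomes $u=v\oplus\ell$, with $|u|=k$.

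We read the calls on item $e$ as steps of a random walk from $0$. The walk moves up when the call disagrees with the label, and down otherwise. Thus it moves up with probability $3/4$ if $u_e=1$ and with probability $1/4$ if $u_e=0$. Two standard facts will be used. The walk ever gets $h$ steps from its start against its drift with probability $3^{-h}$. Also, a path of length $s$ that ends at $x$ has probability
\begin{equation}\label{eq:path}
(3/16)^{s/2}\,3^{(2u_e-1)x/2}.
\end{equation}

\subsection{Examining Every Item}

\begin{lemma}\label{lem:refine}
For every $\eps>0$ there is a procedure that outputs an unbiased, always $\eps$-safe signed record supported on at most two records. It uses $O(N\log(2+\eps(k+1)))$ expected calls.
\end{lemma}
\begin{proof}
Let $H$ be the least nonnegative integer with $\eps N3^{-H}\le1$. Keep one walk for each item. In stage $j=1,2,\dots$, continue each walk until it reaches $-j$ or $H+j$. Let $y_j$ be the record that marks the walks at the upper barrier, and put $y_0=0$. For the analysis, the walks are defined at all stages, including those after the procedure stops. We have
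\begin{equation}\label{eq:errors}
\Pr[y_j\ne u]\le N3^{-j},\qquad \Ex|y_j|\le k+N3^{-H}\le k+1/\eps .
\end{equation}

\emph{Looking one stage back.} By \eqref{eq:path}, the law of a walk up to the end of stage $j$, conditional on its endpoint, does not depend on $u_e$. Hence the kernel
\[
Q_j(y,y')=\Pr[y_{j-1}=y'\mid y_j=y]
\]
does not depend on $u$ and is known to the platform. It is a product over items. For $j\ge2$ and $\eta=3^{1-j}$,
\begin{equation}\label{eq:back}
\Pr[y_{j-1,e}=0\mid y_{j,e}=1]\le\eta,\qquad
\Pr[y_{j-1,e}=1\mid y_{j,e}=0]\le\eta\,3^{-H}.
\end{equation}
To see the first bound, compute it with $u_e=1$. The walk ends stage $j-1$ at the lower barrier with probability at most $\eta$. From there it is no more likely to end stage $j$ at the upper barrier than it was from $0$. Bayes' rule gives the bound. The second bound follows in the same way with $u_e=0$.

\emph{The key inequality.} Let $j_0$ be the least $j\ge1$ with $\eps3^{1-j}<1$. Put $\phi_j=0$ for $j<j_0$, and
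\[
\phi_j(y)=\big(1-\eps3^{1-j}\big)^{|y|}\exp(-3^{1-j})\qquad(j\ge j_0).
\]
We claim that for all $j\ge j_0$ and all $y$,
\begin{equation}\label{eq:key}
\sum_{y'}Q_j(y,y')\,(1+\eps)^{\dist(y,y')}\,\phi_{j-1}(y')\ <\ \phi_j(y).
\end{equation}
For $j=j_0$ the left side is zero. For $j>j_0$, put $\eta=3^{1-j}\le1/3$, so that $\phi_{j-1}(y')=(1-3\eps\eta)^{|y'|}e^{-3\eta}$. The left side is $e^{-3\eta}$ times a product over items. Write $\alpha$ for the relevant probability in \eqref{eq:back}. An item with $y_e=1$ contributes
\[
(1-\alpha)(1-3\eps\eta)+\alpha(1+\eps)=1-3\eps\eta+\alpha\eps(3\eta+1)\le1-\eps\eta .
\]
An item with $y_e=0$ contributes
\[
(1-\alpha)+\alpha(1+\eps)(1-3\eps\eta)\le1+\alpha\eps\le1+\eta/N .
\]
The left side of \eqref{eq:key} is thus at most $(1-\eps\eta)^{|y|}e^{-2\eta}$, which is less than $\phi_j(y)$.

\emph{The stopping rule.} Let $s_j(y)=\sum_{y'}Q_j(y,y')\phi_{j-1}(y')$. For $j\ge j_0$, \eqref{eq:key} gives $s_j<\phi_j<1$. At the end of stage $j\ge j_0$, with $y=y_j$, the procedure stops with probability $(\phi_j(y)-s_j(y))/(1-s_j(y))$. On stopping, it forms
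\begin{equation}\label{eq:output}
\nu^*=\frac{\phi_j(y)\,\delta_y-\sum_{y'}Q_j(y,y')\phi_{j-1}(y')\,\delta_{y'}}{\phi_j(y)-s_j(y)} .
\end{equation}
The weights sum to one. An $\eps$-stable $g$ satisfies $g(y')\le(1+\eps)^{\dist(y,y')}g(y)$, so \eqref{eq:key} shows that $\nu^*$ is $\eps$-safe.

Let $J$ be the stage at which the procedure stops. We show by induction that
\begin{equation}\label{eq:stop}
\Pr[J\le j\mid y_j]=\phi_j(y_j).
\end{equation}
This is clear for $j<j_0$. Given $y_{j-1}$, the record $y_j$ is independent of the earlier paths and stopping decisions, by the strong Markov property. The inductive hypothesis therefore gives $\Pr[J\le j-1\mid y_j]=s_j(y_j)$. The stopping rule then gives $\Pr[J=j\mid y_j]=\phi_j(y_j)-s_j(y_j)$, which proves \eqref{eq:stop}. Combining \eqref{eq:stop} with \eqref{eq:errors},
\begin{equation}\label{eq:tail}
\Pr[J>j]\le3^{1-j}\big(1+\eps\,\Ex|y_j|\big)\le3^{1-j}(2+\eps k)\qquad(j\ge j_0).
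\end{equation}

\emph{Unbiasedness.} The probability $\Pr[J=j\mid y_j]$ cancels the denominator of \eqref{eq:output}. So for every $g$,
\[
\Ex\big[\nu^*(g)\one\{J=j\}\big]=\Ex[\phi_j(y_j)g(y_j)]-\Ex[\phi_{j-1}(y_{j-1})g(y_{j-1})].
\]
The sum of these terms up to stage $j$ is $\Ex[\phi_j(y_j)g(y_j)]$. This tends to $g(u)$, by \eqref{eq:errors} and because $\phi_j\to1$. Since $J$ is almost surely finite and $\nu^*(g)$ is bounded by \eqref{eq:range}, we get $\Ex[\nu^*(g)]=g(u)$.

\emph{Two records suffice.} Write the numerator of \eqref{eq:output} as $A\delta_y-\sum_{y'\ne y}w(y')\delta_{y'}$, where $w\ge0$. By \eqref{eq:key}, the number $W=\sum_{y'\ne y}w(y')(1+\eps)^{\dist(y,y')}$ is less than $A$. If $W=0$ then $\nu^*=\delta_y$. Otherwise the numerator equals
\[
\sum_{y'\ne y}w(y')\Big[\frac AW(1+\eps)^{\dist(y,y')}\,\delta_y-\delta_{y'}\Big].
\]
Each bracket has positive total weight and is nonnegative on $\eps$-stable functions. So $\nu^*$ is a convex combination of $\eps$-safe signed records on two points. Output one of them at random according to its coefficient. This preserves the expectation.

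\emph{Cost.} Let $x_e$ be the current position of the walk for item $e$, and let $Z=\sum_e(2u_e-1)x_e$. Each call raises $Z$ by $1/2$ in conditional expectation, and $Z\le NJ+kH$ throughout the run. Apply optional stopping to the run truncated after a fixed number of calls, and let that number grow. The expected number of calls is at most $2(N\,\Ex J+kH)$.

Since $j_0=O(\log(2+\eps))$, \eqref{eq:tail} gives $\Ex J=O(\log(2+\eps(k+1)))$. For $k\ge1$ we also have $H\le1+\log_3(N/k)+\log_3(1+\eps k)$ and $k\log_3(N/k)\le N$. Hence $kH=O(N\log(2+\eps k))$.
\end{proof}

The output has a simple meaning. The platform takes its current estimate $y$, draws a perturbed copy $y'$, and extrapolates from $y'$ past $y$. Inequality \eqref{eq:key} ensures that it never extrapolates far enough to make a probability negative.

\subsection{Examining Few Items}

Lemma~\ref{lem:refine} always makes at least $N$ calls. To do better when $\eps(k+1)$ is small, we precede it with a spot check. Write $\kappa=k+1$.

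\begin{lemma}\label{lem:clock}
Without knowing $k$, the platform can simulate a clock that rings at an exponential time $\sigma$ of rate exactly $\kappa$. For any $\sigma_0\in(0,\infty]$, running the clock until time $\min\{\sigma,\sigma_0\}$ takes at most $8N\Pr[\sigma\le\sigma_0]$ expected calls.
\end{lemma}
\begin{proof}
Let $h=\lceil\log_3(N+1)\rceil\le N$. A \emph{probe} of item $e$ runs a fresh walk until it reaches $-1$ or $h$, and rings if it reaches $h$. By the gambler's ruin formula, it rings with probability $p_0=2/(3^{h+1}-1)$ if $u_e=0$, and with probability $p_1=3^hp_0$ if $u_e=1$. By Wald's identity, its expected length is at most $2$ in the first case and at most $2h$ in the second.

In simulated time, probe each item according to an independent Poisson process of rate $\mu=1/(p_1-p_0)\le2$. Rings occur at rate $k+\mu Np_0$, and $\mu Np_0=N/(3^h-1)\le1$. Add artificial rings at rate $1-\mu Np_0$. The first ring is then exponential with rate $\kappa$.

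A probe scheduled at time $s\le\sigma_0$ is carried out only if nothing has rung before $s$. This event is independent of the probe's own path. So the expected cost is at most
\[
\mu(2N+2kh)\int_0^{\sigma_0}e^{-\kappa s}\,ds\le\frac{4N+4kh}{\kappa}\Pr[\sigma\le\sigma_0]\le8N\Pr[\sigma\le\sigma_0].\qedhere
\]
\end{proof}

We will accept the labels if the clock stays silent until time $4\eps$. This biases the output toward the labels, so the other branch must lean away from them. The correction needed is most sensitive to single bits when $k$ is small. We therefore use a second run of the clock to set its scale. Define
\[
\psi(x)=2(1-e^{-x}),\qquad b(s)=\frac1{e^{4\eps s}-1},\qquad c_\sigma(s)=\psi(s\sigma)\,b(s),
\]
and, for a function $g$ on records,
\[
(G_\sigma g)(y)=g(y)+c_\sigma(|y|+1)\,\big(g(y)-g(0)\big).
\]

\begin{lemma}\label{lem:correct}
Let $\eps\le1$ and $\sigma\ge0$. If $g$ is $\eps$-stable, then $G_\sigma g$ is $(9\eps+6\sigma)$-stable.
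\end{lemma}
\begin{proof}
A stable function is either identically zero or positive everywhere, so assume $g>0$. Write $G_\sigma g=g\cdot(1+D)$, where
\[
D(y)=c_\sigma(|y|+1)\rho(y),\qquad \rho(y)=1-g(0)/g(y).
\]
Stability gives $|\rho(y)|\le e^{\eps|y|}-1$. We use $0\le\psi(x)\le\min\{2,2x\}$ and $|\psi'|\le2$, together with
\begin{equation}\label{eq:b}
(e^{\eps s}-1)\,b(s)\le\tfrac14,\qquad \eps s\,e^{\eps s}\,b(s)\le\tfrac14,\qquad
0\le b(s)-b(s+1)\le(4\eps+1/s)\,b(s).
\end{equation}
The first two inequalities follow from $e^{4x}-1\ge4(e^x-1)$ and $e^{3x}-e^{-x}\ge4x$. The third follows from $-(\ln b)'(s)=4\eps/(1-e^{-4\eps s})\le4\eps+1/s$. In particular $|D|\le1/2$, so $G_\sigma g$ is positive.

Now let $y,y'$ be neighbours with $|y'|=|y|+1=s$. Then $|\rho(y')-\rho(y)|\le\eps\,g(0)/g(y)\le\eps e^{\eps s}$, and
\[
|c_\sigma(s+1)-c_\sigma(s)|\le2\sigma b(s)+\psi(s\sigma)(4\eps+1/s)b(s)\le(4\sigma+8\eps)b(s).
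\]
By \eqref{eq:b},
\[
|D(y')-D(y)|\le c_\sigma(s)\,\eps e^{\eps s}+(4\sigma+8\eps)b(s)(e^{\eps s}-1)\le\tfrac32\sigma+2\eps .
\]
Since $1+D\ge1/2$, the ratio of the values of $G_\sigma g$ at $y$ and $y'$, in either order, is at most $(1+\eps)(1+3\sigma+4\eps)\le1+9\eps+6\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eps>1$, Lemma~\ref{lem:refine} already gives the result. For $\eps\le1$, proceed as follows.
\begin{enumerate}
\item Run the clock until it rings or time $4\eps$ is reached. If it has not rung, output $\nu=\delta_0$ and halt.
\item Run a fresh clock until it rings, at time $\sigma$.
\item Apply Lemma~\ref{lem:refine} with parameter $9\eps+6\sigma$ and fresh calls, obtaining $\nu'$. Output the signed record $\nu$ defined by $\nu(g)=\nu'(G_\sigma g)$.
\end{enumerate}
The operator $G_\sigma$ is linear and fixes constants, so $\nu$ is a signed record. It is supported on $0$ and the two records of $\nu'$. It is $\eps$-safe by Lemma~\ref{lem:correct}.

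The procedure halts at step 1 with probability $\pi=e^{-4\eps\kappa}$, and $b(\kappa)=\pi/(1-\pi)$. In step 2, $\kappa\sigma$ is a standard exponential variable, so $\Ex[\psi(\kappa\sigma)]=1$. Since $\nu'$ is unbiased given $\sigma$,
\[
\Ex[\nu(g)]=\pi g(0)+(1-\pi)\Big(g(u)+\frac{\pi}{1-\pi}\big(g(u)-g(0)\big)\Big)=g(u).
\]

By Lemma~\ref{lem:clock}, steps 1 and 2 together cost at most $16N(1-\pi)$. If step 3 is reached, its expected cost is $O(N\,\Ex\log(2+9\eps\kappa+6\kappa\sigma))$. By Jensen's inequality this is $O(N\log(2+\eps\kappa))$. As $1-\pi\le\min\{1,4\eps\kappa\}$, the total is
\[
O\big(N\min\{1,\eps\kappa\}\log(2+\eps\kappa)\big)=O\big(N\log(1+\eps\kappa)\big).\qedhere
\]
\end{proof}

\section{Payoff Mechanism}\label{sec:payoff}

One signed record serves all functions at once. The calls that settle the verdict can therefore settle every payment as well.

\begin{definition}[Settlement by a Signed Record]\label{def:settle}
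Let $F$ be $\eps$-stable. Obtain $\nu$ from Theorem~\ref{thm:main} with parameter $\bar\eps=(1+\eps)^2-1$. Draw the verdict $\omega=i$ with probability $\nu(F_i)$, and pay each trader $t$
\[
\hat P_t=\frac{\nu\big(F_\omega\,P_t(\cdot,\omega)\big)}{\nu(F_\omega)} .
\]
\end{definition}

This evaluates the market's own rules on at most three records.

\begin{theorem}\label{thm:market}
Let $F$ be $\eps$-stable and let $P$ be arbitrary. Definition~\ref{def:settle} settles $(F,P)$ exactly with $O(N\log(1+\eps(k+1)))$ expected calls. Moreover, the following hold in every realization.
\begin{enumerate}
\item[(a)] If $P_t(\cdot,\omega)$ changes by at most $L$ between neighbours, then
\[
\min_yP_t(y,\omega)-L/\eps\le\hat P_t\le\max_yP_t(y,\omega)+L/\eps .
\]
\item[(b)] If $\Lambda-\sum_tP_t(\cdot,\omega)$ is $\eps$-stable for a constant $\Lambda$, then $\sum_t\hat P_t\le\Lambda$.
\end{enumerate}
\end{theorem}
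\begin{proof}
The numbers $\nu(F_i)$ are nonnegative and sum to one, and $\Pr[\omega=i]=\Ex[\nu(F_i)]=F_i(v)$.

If $g$ is $\eps$-stable, then $F_ig$ is $\bar\eps$-stable, so $\nu(F_ig)\ge0$. Taking $g=\Lambda-\sum_tP_t(\cdot,i)$ proves (b). Taking for $g$ the two functions used to derive \eqref{eq:range}, built from $P_t(\cdot,i)$, proves (a). The same two inequalities show that $\nu(F_iP_t(\cdot,i))=0$ whenever $\nu(F_i)=0$. Therefore
\[
\Ex[\hat P_t\one\{\omega=i\}]=\Ex[\nu(F_iP_t(\cdot,i))]=F_i(v)P_t(v,i).
\]
The cost bound follows from Theorem~\ref{thm:main}, because $1+\bar\eps(k+1)\le(1+\eps(k+1))^2$.
\end{proof}

Part (a) bounds the collateral that a trader must post. With $L=0$, it also shows that an ordinary security, whose payout depends only on the verdict, is paid exactly as promised.

Say that a market \emph{ignores invalid evidence} if deleting an invalid item from the list changes neither $F(v)$ nor any $P_t(v,\cdot)$.

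\begin{corollary}\label{cor:fabricate}
Suppose that a market with a stable rule ignores invalid evidence and is settled as in Definition~\ref{def:settle}. Fix all reports, trades and valid submissions. Then submitting invalid items changes neither the law of the verdict nor any risk-neutral trader's expected utility. With any positive fee per item, submitting them is strictly unprofitable, whatever the trader's stake in the verdict.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:market}, these quantities depend only on $F(v)$ and $P(v,\cdot)$. They do not otherwise depend on $N$, on the labels, or on the acceptance probabilities allowed by Definition~\ref{def:judge}.
\end{proof}

We now specialize to the evidence-augmented logarithmic market scoring rule of~\cite{HAZC}. Traders $t=1,\dots,T$ report distributions $q_t$ with positive entries, and $q_0$ is uniform. Let $\beta_t(y)>0$ be the liquidity after trader $t$, computed from the items that $y$ marks valid. The initial liquidity $\beta_0$ is a constant. The payment rule is
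\[
P_t(y,i)=\beta_t(y)\ln q_t^i-\beta_{t-1}(y)\ln q_{t-1}^i .
\]

\begin{corollary}\label{cor:lmsr}
Let $\tau\ge1/K$. The market with these payments and resolution rule \eqref{eq:softmax} can be settled exactly with
\[
O\Big(N\log\Big(1+\frac{k+1}{\tau K}\Big)\Big)
\]
expected calls. If the validity of one item changes the final liquidity $\beta_T$ by a factor of at most $e^{2/(\tau K)}$, then the platform pays traders at most $\beta_0\ln n$ in total, in every realization.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:market} with $\eps=e^{2/(\tau K)}-1\le7/(\tau K)$. The payments telescope, so $\beta_0\ln n-\sum_tP_t(y,i)=\beta_T(y)\ln(1/q_T^i)$. Under the stated condition this function is $\eps$-stable, and part (b) applies.
\end{proof}

\section{Limits of Exact Settlement}\label{sec:limits}

\subsection{Which Rules Can Be Settled}

Our procedure needs a random verdict, a number of calls with no fixed cap, and error rates that stay fixed during settlement. Each of these is necessary.

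\begin{proposition}\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item[(a)] A rule $F$ can be settled exactly if and only if all the distributions $F(y)$ have the same support.
\item[(b)] If $F$ is settled exactly with a bounded number of calls, then $F$ is constant.
\item[(c)] If $F$ is settled exactly even when an item's acceptance probability may vary from call to call within its allowed range, then $F$ is constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) There are finitely many records, so a rule with constant support is $\eps$-stable for some $\eps$. Theorem~\ref{thm:market} then applies. Conversely, take a judge with error exactly $1/3$. Every finite sequence of answers has positive probability under every record. So a verdict with positive probability under one record has positive probability under all.

(b) Here $\Pr[\omega=i]$ is a polynomial in $(a_1,\dots,a_N)$. It is constant on $[0,1/3]^N$, and hence everywhere.

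(c) Fix an item $e$ and the acceptance probabilities of the other items. Let all calls on $e$ after the first $s$ accept with probability $0$. The probability of halting with verdict $i$ is a multilinear polynomial in the acceptance probabilities of the first $s$ calls on $e$. On $[0,1/3]^s$ it equals the value of $F_i$ with $e$ invalid. It therefore has that value at $(1,\dots,1)$ too. The procedure halts almost surely when $e$ is always accepted. So as $s\to\infty$, the value at $(1,\dots,1)$ tends to the value of $F_i$ with $e$ valid. Thus $F$ does not depend on any bit.
\end{proof}

By (a), the rule that picks the highest score cannot be settled exactly whenever the winner depends on the record. By (b), neither can any nonconstant rule under a scheme with a fixed cap on the number of hearings. In our model of the judge, this includes a single ruling followed by a single appeal.

\subsection{How Many Calls Are Needed}

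The hard rules below measure the distance from a linear code. We need the following standard construction.

\begin{lemma}\label{lem:code}
Let $d$ and $k$ be integers with $1\le d\le k/100$, and let $m=\lceil d\log_2(ek/d)\rceil+1$. There exist $M\in\mathbb F_2^{m\times k}$ and $z\in\mathbb F_2^m$ with two properties. Every nontrivial combination of the rows of $M$ has weight at least $k/4$. The set $\{x:Mx=z\}$ is nonempty and has distance at least $d$ from $\ker M$.
\end{lemma}
\begin{proof}
The assumptions give $m\le0.11k$. For a uniformly random $M$, Hoeffding's inequality shows that a given nontrivial combination of rows has weight below $k/4$ with probability at most $e^{-k/8}$. As $2^me^{-k/8}<1$, some $M$ has the first property, and it has full rank. At most $(ek/d)^d<2^m$ vectors have weight below $d$. Choose $z$ outside their image under $M$.
\end{proof}

\begin{theorem}\label{thm:lower}
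There is an absolute constant $c>0$ such that the following holds for all $N\ge1$, $\eps>0$ and $0\le k\le N$, and all labels. There is an $\eps$-stable rule with two alternatives for which every exact settlement procedure makes at least
\[
cN\log(1+\eps(k+1))
\]
expected calls on some record with at most $k$ wrong labels. This holds even if the judge is known to err with probability exactly $1/3$.
\end{theorem}
\begin{proof}
We again describe records by their error vectors $u=v\oplus\ell$.

\emph{Step 1: correct labels.} Let $F_1(0)=1/2$, and let $F_1(u)=1/(2(1+\eps))$ for $u\ne0$. Both $F_1$ and $F_2=1-F_1$ are $\eps$-stable. Compare the run on $u=0$ with the run in which only label $e$ is wrong. They can be coupled to agree until the first call on $e$. So on $u=0$, item $e$ is called with probability at least $\eps/(2(1+\eps))$.

In addition, each call on $e$ contributes $\frac13\ln2<1$ to the relative entropy between the two runs, and other calls contribute nothing. By the chain rule and data processing, the expected number of calls on $e$ is at least the relative entropy between the two verdicts. This equals
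\[
\frac12\ln\frac{(1+\eps)^2}{1+2\eps}\ \ge\ \frac12\ln\frac{1+\eps}2 .
\]
Summing the better of the two bounds over $e$ gives $\Omega(N\log(1+\eps))$.

This proves the theorem for $k<200$. It also reduces the case $\eps>1$ to the case $\eps=1$, since a $1$-stable rule is then $\eps$-stable and $\log(1+\eps(k+1))\le\log(1+\eps)+\log(k+2)$. From now on assume $\eps\le1$ and $k\ge200$.

The next two steps each define a binary vector $x(u)$ in which one label affects at most one coordinate. With $M$ and $z$ from Lemma~\ref{lem:code}, the rule is
\begin{equation}\label{eq:hard}
F_1(u)=\tfrac14+\tfrac14\min\big\{2,\ \eps\dist(x(u),\ker M)\big\}.
\end{equation}
Its values lie in $[1/4,3/4]$ and change by at most $\eps/4$ between neighbours, so the rule is $\eps$-stable. It equals $1/4$ when $Mx=0$. It is at least $1/4+\Delta$ when $Mx=z$, where $\Delta=\frac14\min\{2,\eps d\}$.

\emph{Step 2: a bound of $\Omega(N\min\{1,\eps k\})$.} Let $k'=\lfloor k/2\rfloor$, and apply Lemma~\ref{lem:code} with length $k'$ and $d=\lfloor k'/100\rfloor$. Form $k'$ disjoint blocks, each of $B=\lfloor N/(2k')\rfloor$ ordered pairs of items. Let $x_b(u)=1$ if the first item of some pair in block $b$ has a wrong label.

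Draw $x$ uniformly from $\ker M$, or uniformly from $\{x:Mx=z\}$. In each block choose one \emph{active} pair, uniformly and independently. Make its first label wrong if $x_b=1$, and its second label wrong otherwise. All other labels are right. We strengthen the procedure by letting each call reveal the truth about both items of a pair.

No nontrivial combination of rows of $M$ is supported on fewer than $k'/4$ coordinates. So under both distributions, any set of fewer than $k'/4$ coordinates of $x$ is uniform. The two runs can therefore be coupled to agree unless at least $k'/4$ active pairs are found. By exactness, this event has probability at least $\Delta$.

Now fix a block and condition on all randomness except the location of its active pair. Until it finds that pair, the procedure examines the pairs of the block in a fixed order. Let $s\le B$ be the number of distinct pairs it would examine if none were active. It finds the active pair with probability $s/B$, and it examines $\sum_{i=0}^{s-1}(1-i/B)\ge s/2$ pairs in expectation. Summing over blocks, the expected number of calls is at least $B/2$ times the expected number of active pairs found. This is at least $Bk'\Delta/8=\Omega(N\min\{1,\eps k\})$.

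\emph{Step 3: a bound of $\Omega(N\log(\eps k))$.} By Step 2, we may assume that $\eps k$ exceeds a large absolute constant. Apply Lemma~\ref{lem:code} with length $k$ and $d=\lceil2/\eps\rceil$, so that $\Delta=1/2$. Form $k$ disjoint blocks of $B=\lfloor N/k\rfloor$ items, and let $x_b(u)=1$ if block $b$ contains a wrong label.

Consider the following prior. Independently, each block has one uniformly placed wrong label with probability $p=1/400$, and none otherwise. Labels outside the blocks are right. Let $\Gamma>0$ be the expected number of calls under this prior, which we may assume finite. Put $\lambda=160\,\Gamma/(kB)$.

Let $\Pi$ be the transcript, including the procedure's own randomness and its verdict. The likelihood of $\Pi$ factors over items. Hence the bits $x_b$ are independent given $\Pi$, with means $r_b$ that satisfy $\Ex[r_b]=p$. Call a block \emph{bad} if it receives more than $\lambda B$ calls or if $r_b>1/2$. The expected number of bad blocks is at most $k/160+2pk\le k/80$. So with probability at least $9/10$, at most $k/8$ blocks are bad. Call such transcripts \emph{good}.

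One answer changes a likelihood ratio by a factor of at most $2$. If the items $e$ of a block that is not bad receive $s_e$ calls, Jensen's inequality gives
\[
\frac{r_b}{1-r_b}\ \ge\ \frac p{1-p}\cdot\frac1B\sum_e2^{-s_e}\ \ge\ p\,2^{-\lambda}.
\]
Since $r_b\le1/2$, it follows that $0\le1-2r_b\le\exp(-p2^{-\lambda})$. On a good transcript, the support of each nontrivial combination of rows contains at least $k/8$ such blocks. Fourier inversion on $\mathbb F_2^m$ then gives, for every $z'$,
\[
\big|2^m\Pr[Mx=z'\mid\Pi]-1\big|\le\sum_{w\ne0}\ \prod_{b:\,(w^{\top}M)_b=1}|1-2r_b|\le2^m\exp(-p2^{-\lambda}k/8)=:\xi .
\]
The same computation for the prior gives $|2^m\Pr[Mx=z']-1|\le2^m(1-2p)^{k/4}\le\xi$.

Suppose that $\xi\le1/10$. By Bayes' rule, the law of $\Pi$ given $Mx=z'$ then has density at least $9/11$ on good transcripts, relative to its unconditional law. So the laws of $\Pi$ given $Mx=0$ and given $Mx=z$ share mass at least $\frac9{11}\cdot\frac9{10}>\frac12$. Their total variation distance is below $1/2$. But by \eqref{eq:hard} they give verdict $1$ with probabilities $1/4$ and $3/4$, a contradiction.

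Hence $\xi>1/10$, which yields
\[
2^\lambda>\frac{pk}{8(m+3)}=\Omega\Big(\frac{\eps k}{\log(\eps k)}\Big).
\]
Thus $\lambda=\Omega(\log(\eps k))$, and $\Gamma=\lambda kB/160\ge\lambda N/320$.

Every record on which we measured cost has at most $k$ wrong labels. Taking the strongest of the three bounds proves the theorem.
\end{proof}

We note two consequences of the proof. The coupling bound in Step 1 and all of Step 2 also hold for a judge that never errs. So while $\eps(k+1)\le1$, the judge's mistakes raise the cost of the worst stable rule by only a constant factor.

The coupling bound also applies to the softmax rule \eqref{eq:softmax}. Let $N=K$ be even and $\tau\ge1/K$. Take two alternatives and valid items of which half support only the first and half only the second. Invalidating any one item moves the verdict by $\Omega(1/(\tau K))$. Hence $\Omega(1/\tau)$ expected calls are needed with correct labels, which matches Corollary~\ref{cor:lmsr}.

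\section{Practical Considerations}\label{sec:practical}

\subsection{Staked Disputes}

In~\cite{HAZC}, winning a dispute changes which evidence counts, so a trader's position affects whether she wants to dispute. In our design an LLM supplies initial labels $\ell^0$, and disputes edit only the labels.

After trading closes, let any trader flip any label during a finite window. A flip is a bet of size $\gamma>0$. It earns $\gamma$ if the new label is right and loses $\gamma$ otherwise. These bets are functions of the record, so we add them to the payment rule and settle everything by Definition~\ref{def:settle}, using the final labels. By Theorem~\ref{thm:market}(a) and linearity, a stake of $\gamma(1+2/\eps)$ covers a flip. Let $C$ be an absolute constant such that settlement uses at most $C\eps N(k+1)$ expected calls.

\begin{proposition}\label{prop:disputes}
Consider a market with an $\eps$-stable rule and risk-neutral traders. Disputes change a trader's expected utility by exactly $\gamma$ times the number of her correct flips minus the number of her incorrect flips, whatever her stake in the verdict.

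Suppose further that a call costs $c_0$ and that $\gamma=c_0C\eps N$. Then for every sequence of flips, the platform's expected net spending on calls and disputes is at most $\gamma(k_0+1)$, where $k_0=\dist(\ell^0,v)$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:market}, the labels affect neither the law of the verdict nor the expected payments from trading, and each bet is paid its true value in expectation. This proves the first claim. A correct flip lowers the number of wrong labels by one, and an incorrect flip raises it by one. The bets therefore sum to $\gamma(k_0-k)$. Calls cost at most $\gamma(k+1)$ in expectation. Adding the two gives the second claim.
\end{proof}

A failure of the labelling LLM can thus make settlement more expensive, but it cannot bias the verdict. A trader who corrupts the labels loses enough, in expectation, to keep the platform within its original budget.

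\subsection{Jurors Who Also Trade}

The judge may itself be drawn from the market's participants. Take a pool of jurors whose answers on each item are fixed before settlement, although an answer need only be read when it is used. Let a call read the answer of a uniformly random juror, sampled with replacement.

\begin{corollary}\label{cor:jurors}
Settle a market with a stable rule by Definition~\ref{def:settle}, using such a pool. Suppose that on every item at most $1/6$ of the pool is wrong when all answer sincerely. Then no coalition of at most $1/6$ of the pool can change the law of the verdict, or any expected market payment, by changing its answers.
\end{corollary}
\begin{proof}
After the change, at most $1/3$ of the answers on each item are wrong. Definition~\ref{def:judge} still holds, and Theorem~\ref{thm:market} applies.
\end{proof}

Under these assumptions, market positions give a risk-neutral juror no reason to lie, so jurors' pay need not grow with their stakes. A majority vote of the entire pool on every item has the same property. Our procedure achieves it while reading an expected number of answers that does not depend on the size of the pool.

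\section{Discussion}\label{sec:discussion}

Under Definition~\ref{def:judge}, a market with a stable resolution rule can be designed as though its final verification were perfect, and then settled by a fallible judge with no change to any risk-neutral trader's expected utility. The optimal cost of doing so, over all $\eps$-stable rules, is $\Theta(N\log(1+\eps(k+1)))$ calls. In~\cite{HAZC} the temperature serves to limit the gain from withholding evidence. Our results show that a positive temperature is also what makes exact settlement possible.

The results have limits. They do not cover an item that fools the judge most of the time, since its answers look like those of a valid item. They preserve expected payments only, so a reward that is risk-free under perfect verification becomes random and may be negative. Verification takes place after trading, so the list of submissions must be closed by a rule that does not depend on true validity. A fabricated item that is displayed during trading may also mislead other traders, and Corollary~\ref{cor:fabricate} holds their actions fixed. Incentives to withhold valid evidence are inherited from the underlying market.

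Finally, Theorem~\ref{thm:lower} concerns the worst stable rule. For the softmax rule we have proved optimality only when the labels are correct, and rules with additive structure may need fewer calls when many labels are wrong. It would be valuable to identify the quantity that determines the cost of each individual rule.

\end{document}
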